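# Sharp exponents for the estimation of unbalanced transport potentials under sub-Gaussian tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vacher and Vialard obtained rates for estimating quadratic unbalanced optimal transport (UOT) potentials between compactly supported measures, and expected sub-Gaussian tails to suffice. We show that their fast rate does not extend, and we find the exponents that replace it for the Kullback–Leibler penalty. Let the potential belong to a known class of uniformly strongly convex functions of polynomial growth, with sup-norm entropy of order $\epsilon^{-\alpha}$ on balls, $\alpha\le d/2$. Let $n^{-\beta}$ be the compact rate. For tails of variance parameter $\sigma^2$, the best exponent valid for all such classes is $\min\{\beta,\frac{1+\sigma^2}{1+2\sigma^2}\}$ for the map, in squared $L^2$ norm under the transported mass. It is $\min\{\beta,\frac1{1+2\sigma^2}\}$ for the squared $H^1$ loss. The semi-dual estimator attains the first exponent but can miss the second, and a tournament estimator attains both. The loss of rate already occurs in arbitrarily smooth neighborhoods of two centered isotropic Gaussians with unequal variances.

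## 1 Introduction

Unbalanced optimal transport replaces the marginal constraints of optimal transport (OT) by penalties (Chizat et al., 2018; Liero et al., 2018). Its dual potentials determine both a transport map and the factors by which the two measures are reweighted. Vacher and Vialard (2022) estimate them from $n$ samples of each measure, by minimizing the empirical semi-dual over a class $C$ that contains the true potential. When the supports are compact, the conjugate of the entropy function is locally strongly convex, and $C$ has metric entropy of order $\epsilon^{-\alpha}$ with $\alpha\ne2$, their bounds give the rate
$$n^{-\beta},\qquad \beta=\min\Big\{\frac2{2+\alpha},\frac1\alpha\Big\},$$
in a squared $H^1$ distance. In their Section 3.1 they express the belief that compactness can be weakened to sub-Gaussian tails.

The balanced theory supports this belief. The minimax analysis of Hütter and Rigollet (2021) was extended to unbounded measures by Divol et al. (2022). For smooth, strongly convex potentials they obtain $n^{-\beta}$ up to logarithms under a Poincaré inequality, hence for a Gaussian source of any variance. Ding et al. (2024) allow heavier tails. On the unbalanced side, Vacher and Vialard (2023) continued the semi-dual analysis. Ponnoprat et al. (2026) found the minimax rate for smooth densities bounded away from zero on a cube, and Andrade et al. (2026) studied entropic UOT on compact spaces. To our knowledge, the sub-Gaussian question has remained open.

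We answer it for the Kullback–Leibler (KL) penalty. Assume that $e^{\|x\|^2/2\sigma^2}$ has bounded integral under both measures. Assume also that $C$ is uniformly strongly convex, has polynomial growth, and has sup-norm entropy of order $\epsilon^{-\alpha}$ on balls. Up to logarithms, the risks are then at most $n^{-e}$, with $e$ as follows (Corollary 1).

| Loss | Tournament estimator | Semi-dual estimator |
|---|---|---|
| map | $\min\{\beta,\frac{1+\sigma^2}{1+2\sigma^2}\}$ | $\min\{\beta,\frac{1+\sigma^2}{1+2\sigma^2}\}$ |
| $H^1$ | $\min\{\beta,\frac1{1+2\sigma^2}\}$ | $\min\{\frac\beta{1+\sigma^2},\frac1{1+2\sigma^2}\}$ |

For $\alpha\le d/2$, no entry can be increased in a bound that holds for all such classes, and no other estimator improves the first column (Corollary 2). Thus, for $\alpha<2$, the fast rate survives for the map exactly when $\sigma^2\le\alpha/(2-\alpha)$. It survives in $H^1$ exactly when $\sigma^2\le\alpha/4$, and then only after a change of estimator. The slow rate $n^{-\min\{\beta,1/2\}}$ for the map always survives.

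The cause is the reweighting. At distance $R$ from the origin, UOT can match regions whose masses have a ratio of about $e^{-R^2}$. A region that matters for the target may therefore be fed by a region in which the source is never sampled. This already happens near Gaussians. For variances $\sigma_0^2<\sigma_1^2$ and a fixed ball of sufficiently smooth potentials, the minimax $H^1$ exponent is exactly $(1+\sigma_0^2)/(1+\sigma_1^2)$ (Proposition 6). For other penalties with a locally strongly convex conjugate, the worst-case rate can be arbitrarily slow (Proposition 5).

Several tools are borrowed. Minimizing the worst outcome of pairwise tests follows Audibert and Catoni (2011) and Baraud et al. (2017). Offset processes come from Liang et al. (2015). The competition between entropy and heavy-tailed multipliers is known in regression (Han and Wellner, 2019; Kuchibhotla and Patra, 2022). Testing differences of potentials against monotone functions is related to comparison principles in OT (Jacobs et al., 2020).

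**Assumptions and notations.** The measures $\mu,\nu$ are probabilities on $\mathbb R^d$, and $\hat\mu,\hat\nu$ are the empirical measures of two independent samples of size $n\ge3$. We write $q(x)=\|x\|^2/2$, $\langle g,\mu\rangle=\int g\,d\mu$, $z^*$ for the Legendre transform, and $B_r$ for the centered ball of radius $r$. The total mass of a measure $a$ is $|a|$, and $\mathsf H^2(a,a')=\int(\sqrt{da}-\sqrt{da'})^2$. Constants $c$ depend only on the fixed parameters. The notation $A\lesssim B$ means $A\le c(\log n)^cB$, whereas $O(\cdot)$ and $\asymp$ hide no logarithm.

## 2 Unbalanced optimal transport on the whole space

Except in Proposition 5, the entropy function $\varphi$ is that of the KL divergence. Then $\varphi^*(t)=e^t-1$, and the semi-dual is
$$J(z)=\langle e^{z-q}-1,\mu\rangle+\langle e^{z^*-q}-1,\nu\rangle .$$
A penalty of weight $\rho$ reduces to this case through $z\mapsto z(\sqrt\rho\,\cdot)/\rho$, which replaces every variance $\sigma^2$ below by $\sigma^2/\rho$.

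**Definition 1 (Optimal potential).** For a strongly convex $z_0:\mathbb R^d\to\mathbb R$, set
$$w=e^{z_0-q},\qquad w_*=e^{z_0^*-q},\qquad\tilde\mu=w\mu,\qquad\tilde\nu=w_*\nu .$$
We call $z_0$ *optimal* for $(\mu,\nu)$ if $(\nabla z_0^*)_\#\tilde\nu=\tilde\mu$. The plan $\gamma=(\nabla z_0^*,\mathrm{id})_\#\tilde\nu$ then has marginals $\tilde\mu$ and $\tilde\nu$.

This is the first-order condition for minimizing $J$ (see Liero et al., 2018). Given a $\lambda$-strongly convex $z$, write $u=z-z_0$ and $v=z^*-z_0^*$. For $\gamma$-almost every $(x,y)$ we have $z_0(x)+z_0^*(y)=x\cdot y$, and therefore
$$w(x)w_*(y)=e^{-q(x-y)}\le1,\tag{1}$$
$$u(x)+v(y)=z(x)+z^*(y)-x\cdot y\ge\tfrac\lambda2\|\nabla z^*(y)-\nabla z_0^*(y)\|^2.\tag{2}$$
In particular $J(z)-J(z_0)=\int(e^u+e^v-2)\,d\gamma\ge0$. Our losses are
$$\mathcal L_{\rm map}(z)=\langle\|\nabla z^*-\nabla z_0^*\|^2,\tilde\nu\rangle,\qquad\mathcal L_{\rm pot}(z)=\langle u^2,\mu\rangle+\langle v^2,\nu\rangle,\qquad\mathcal L_{H^1}=\mathcal L_{\rm map}+\mathcal L_{\rm pot}.$$
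Up to constants, the squared pseudo-distance of Vacher and Vialard is $\mathcal L_{\rm map}+C'\mathcal L_{\rm pot}$. Their curvature constant $C'$ can vanish on unbounded supports, so we treat both $C'=0$ and $C'>0$.

**Lemma 1 (Moments of the weights).** *If $z_0$ is optimal and $b\ge0$, then*
$$\langle w^{2+b},\mu\rangle\le\langle w_*^{-b},\nu\rangle,\qquad\langle w_*^{2+b},\nu\rangle\le\langle w^{-b},\mu\rangle .$$

*Proof.* By (1), $\langle w^{2+b},\mu\rangle=\int w^{1+b}d\gamma\le\int w_*^{-1-b}d\gamma=\langle w_*^{-b},\nu\rangle$. The other inequality is symmetric. ∎

Call a function *$\lambda$-regular* if it is $\lambda$-strongly convex and has a $1/\lambda$-Lipschitz gradient. The Legendre transform preserves this property. The next lemma produces all our examples.

**Lemma 2 (Prescribing the potential).** *Let $f$ be $\lambda$-regular, and suppose that*
$$\Pi_f=(\nabla f)_\#\big(e^{2(f-q)+q(\nabla f-\mathrm{id})}\,\nu\big)$$
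*is finite. Set $\mu_f=\Pi_f/|\Pi_f|$ and $c_f=-\frac12\log|\Pi_f|$. Then $(f+c_f)^*$ is optimal for $(\mu_f,\nu)$. If $\nu$ has a density, so does $\mu_f$.*

*Proof.* For $z_0=(f+c_f)^*$ we have $w_*=e^{f+c_f-q}$, and the equality in (1) holds at $x=\nabla f(y)$. Hence $\mu_f=(\nabla f)_\#\big(\frac{w_*}{w\circ\nabla f}\nu\big)$, and multiplying by $w$ gives optimality. The last claim holds because $\nabla f$ is bi-Lipschitz. ∎

## 3 Estimation of UOT maps and potentials

Fix $K\ge1$, $\alpha>0$ and $\sigma\in(0,\infty]$.

**Assumption 1.** The measures have densities, and $\langle e^{q/\sigma^2},\mu+\nu\rangle\le K$. For $\sigma=\infty$ we require $\langle e^{\|x\|},\mu+\nu\rangle\le K$ instead.

**Assumption 2.** The known class $C$ contains an optimal potential $z_0$.

**Assumption 3.** Every $z\in C$ is $1/K$-strongly convex and satisfies $-K\le z(x)\le K(1+\|x\|)^K$.

**Assumption 4.** For $r>0$ and $0<\epsilon\le1$, the logarithm of the $\epsilon$-covering number of $C$ in $L^\infty(B_r)$ is at most $K(1+r)^K\epsilon^{-\alpha}$.

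Assumptions 2–4 are those of Vacher and Vialard, with polynomial dependence on the radius. We measure entropy in sup norm, as in their Proposition 3. Their Proposition 4 is stated with $L^2$ entropy, and the classes of Section 3.2 satisfy that hypothesis too. By Bronshtein (1976), Assumption 3 implies Assumption 4 with $\alpha=d/2$ and a larger $K$, so $\alpha\le d/2$ is the relevant range. Since $C$ is separable for locally uniform convergence, all suprema and approximate minimizers below can be taken measurable.

We use Lemmas 1 and 2 of Vacher and Vialard (2022). Let $z,z'$ be $\lambda$-strongly convex, bounded below by $l$, and bounded by $M(r)$ on each $B_r$. Set $G(r)=r/\lambda+\sqrt{2(M(0)-l)/\lambda}$. Then
$$\|z^*\|_{L^\infty(B_r)}\le rG(r)+M(G(r)),\qquad\|z^*-z'^*\|_{L^\infty(B_r)}\le\|z-z'\|_{L^\infty(B_{G(r)})}.\tag{3}$$
The conjugates of the elements of $C$ therefore obey the same growth and entropy bounds, with a larger $K$.

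Given $p\ge2$, we write
$$\theta=1-1/p,\qquad\delta_k=n^{-k\beta/2}+n^{-\theta}\quad(k\ge2).$$

**Definition 2 (Estimators).** Let $\hat J$ be the semi-dual of $(\hat\mu,\hat\nu)$. The *semi-dual estimator* $\hat z_{\rm sd}$ minimizes $\hat J$ over $C$, up to an error $1/n$. Given $p,m\ge2$, put $\psi(s)=\sum_{k\in\{2,m\}}\delta_k^{-1}s|s|^{k-2}$ and
$$\hat T(z,z')=\Big\langle\frac{2\psi(z-z')}{e^{q-z}+e^{q-z'}},\hat\mu\Big\rangle+\Big\langle\frac{2\psi(z^*-z'^*)}{e^{q-z^*}+e^{q-z'^*}},\hat\nu\Big\rangle .$$
The *tournament estimator* $\hat z$ minimizes $\sup_{z'\in C}\hat T(z,z')$ over $z\in C$, up to an error $1$.

The term $k=m$ penalizes large errors on sets of small transported mass. These are the errors that the semi-dual does not control well enough.

### 3.1 Upper bounds

We first bound empirical processes whose multiplier has only $p$ moments.

**Lemma 3.** *Let $w\ge0$ satisfy $\langle w^p,\mu\rangle\le K$. Let $\mathcal G$ be a finite set of functions with values in $[-1,1]$, let $H\ge\log(2|\mathcal G|)$, and let $0<\eta\le1$. Then*
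$$\mathbb E\max_{g\in\mathcal G}\Big[|\langle wg,\mu-\hat\mu\rangle|-\eta\langle wg^2,\mu\rangle\Big]\le(1+3K)\,\eta\Big(\frac H{n\eta^2}\Big)^\theta .$$

*Proof.* For $s>0$ let $F_g=wg\mathbf 1_{w\le1/s}$. Since $e^t\le1+t+t^2$ on $[-1,1]$,
$$\mathbb E\exp\big(ns[\pm\langle F_g,\mu-\hat\mu\rangle-s\langle F_g^2,\mu\rangle]\big)\le1 .$$
By Jensen's inequality, the maximum of the bracket over $g$ and the sign has expectation at most $H/(ns)$. Splitting at $w=\eta/s$ gives
$$s\langle F_g^2,\mu\rangle\le\eta\langle wg^2,\mu\rangle+Ks^{p-1}\eta^{2-p}.$$
Replacing $wg$ by $F_g$ costs at most $\langle w\mathbf 1_{w>1/s},\mu+\hat\mu\rangle$, whose expectation is at most $2Ks^{p-1}$. Take $s=\eta(H/(n\eta^2))^{1/p}$. ∎

**Lemma 4.** *Let $w\ge0$, $\langle w^p,\mu\rangle\le K$ and $\langle e^{\|x\|},\mu\rangle\le K$. Let $\mathcal U$ be a class of functions bounded by $K(1+\|x\|)^K$ and satisfying the entropy bound of Assumption 4. Let $k\ge2$, and let $\Psi$ be locally Lipschitz with $\Psi(0)=0$ and $|\Psi'(s)|\le K|s|^{k-2}$. For every fixed $\eta>0$,*
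$$\mathbb E\sup_{u\in\mathcal U}\Big[|\langle w\Psi(u),\mu-\hat\mu\rangle|-\eta\langle w\min(|u|,1)^k,\mu\rangle\Big]\lesssim\delta_k .$$

*Proof.* **Reduction.** Let $R=4\log n$. For any fixed $P\ge 0$ of polynomial growth, Cauchy–Schwarz gives
$$\langle wP\mathbf 1_{\|x\|>R},\mu\rangle=O(1/n).\tag{4}$$
We may thus replace $u$ by $u\mathbf 1_{B_R}$, which is bounded by some $L$ with $1\le L\lesssim1$. Now replace $u$ by $u/L$, $\Psi$ by $\Psi(L\,\cdot)/(KL^{k-1})$, and $\eta$ by $\eta/(KL^{k-1})$. It suffices to treat the case where $|u|\le1$, $|\Psi'(s)|\le|s|^{k-2}$, the sup-norm entropy is $\lesssim\epsilon^{-\alpha}$, and $1/\eta\lesssim1$. Write $\tilde\mu=w\mu$.

**Levels.** Let $t_0$ be the smallest power of two with $t_0\ge n^{-\beta/2}$, and let $[s]_t$ be the projection of $s$ onto $[-t,t]$. For the powers of two $t\in[t_0,1]$ define
$$\chi_{t_0}(s)=\Psi([s]_{t_0}),\qquad\chi_t(s)=\Psi([s]_t)-\Psi([s]_{t/2})\quad(t>t_0).$$
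These functions sum to $\Psi$ on $[-1,1]$. Each $\chi_t$ is $t^{k-2}$-Lipschitz and bounded by $t^{k-1}$. For $t>t_0$ it vanishes on $[-t/2,t/2]$. Put $A_{t_0}(u)=\mathbb R^d$, and $A_t(u)=\{|u|>t/4\}$ for $t>t_0$. Then
$$\sum_tt^k\tilde\mu(A_t(u))\le t_0^k|\tilde\mu|+2\cdot4^k\langle|u|^k,\tilde\mu\rangle.\tag{5}$$

**Chaining at one level.** Let $\zeta\in(0,1/8]$, to be chosen with $1/\zeta\lesssim1$. Put $\epsilon_j=2^{-j}t/8$ for $0\le j\le j_*$, where $j_*$ is the last index with $\epsilon_j\ge\zeta t^2$. Let $u_j$ approximate $u$ in a minimal $\epsilon_j$-net. Set $\Delta_0=\chi_t(u_0)$ and $\Delta_j=\chi_t(u_j)-\chi_t(u_{j-1})$.

Each $\Delta_j$ vanishes outside $A_t(u)$ and is bounded by $8\epsilon_jt^{k-2}$. As $u$ varies, it ranges over a set of log-cardinality $\lesssim\epsilon_j^{-\alpha}$. The remainder satisfies
$$|\chi_t(u)-\chi_t(u_{j_*})|\le\epsilon_{j_*}t^{k-2}\mathbf 1_E ,$$
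where $E=\{|u_{j_*}|>3t/8\}$ if $t>t_0$, and $E=\mathbb R^d$ if $t=t_0$. In both cases $E\subset A_t(u)$. The contribution of the remainder to the process is at most
$$\epsilon_{j_*}t^{k-2}\big(2\tilde\mu(E)+|\langle w\mathbf 1_E,\mu-\hat\mu\rangle|\big),\qquad\text{with }\epsilon_{j_*}<2\zeta t^2 .$$

Apply Lemma 3 to the functions $\Delta_j/(8\epsilon_jt^{k-2})$ with parameter $\eta_j=\zeta t^2/\epsilon_j$, and to the functions $\mathbf 1_E$ with parameter $\eta_{j_*}$. Simultaneously for all $u$,
$$|\langle w\chi_t(u),\mu-\hat\mu\rangle|\le8(j_*+2)\,\zeta t^k\tilde\mu(A_t(u))+Z_t,\qquad\mathbb EZ_t\lesssim t^k\sum_{j\le j_*}\Big(\frac{\epsilon_j^{2-\alpha}}{nt^4}\Big)^\theta .$$
Since $\zeta t^2\le\epsilon_j\le t$, we have $\epsilon_j^{2-\alpha}t^{-4}\lesssim\max(t^{-2-\alpha},t^{-2\alpha})=t^{-2/\beta}$. Also $j_*\le\log_2(n/\zeta)$. Hence
$$\mathbb EZ_t\lesssim t^k(nt^{2/\beta})^{-\theta}.$$
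The right side is monotone in $t$. It equals $n^{-k\beta/2}$ at $t=n^{-\beta/2}$ and $n^{-\theta}$ at $t=1$, so it is at most $\delta_k$.

Choose $\zeta$ so that $16\cdot4^k(\log_2(n/\zeta)+2)\zeta\le\eta$, which is compatible with $1/\zeta\lesssim1$. Summing over the $O(\log n)$ levels and using (5) concludes the proof. ∎

**Proposition 1.** *Suppose that Assumptions 2–4 hold and that $\langle e^{\|x\|},\mu+\nu\rangle\le K$. If $\langle w^p,\mu\rangle+\langle w_*^p,\nu\rangle\le K$, then for any $m\ge2$,*
$$\mathbb E\mathcal L_{\rm map}(\hat z)+\mathbb E\mathcal L_{\rm map}(\hat z_{\rm sd})\lesssim\delta_2 .$$
*If moreover $\langle w^{-b},\mu\rangle+\langle w_*^{-b},\nu\rangle\le K$ for some $b>0$, and $m=2+2/b$, then*
$$\mathbb E\mathcal L_{H^1}(\hat z)\lesssim\delta_m^{2/m},\qquad\mathbb E\mathcal L_{H^1}(\hat z_{\rm sd})\lesssim\delta_2^{2/m}.$$

*Proof.* Set $\mathcal E_k(z)=\langle\min(|u|,1)^k,\tilde\mu\rangle+\langle\min(|v|,1)^k,\tilde\nu\rangle$. By (3), Lemma 4 applies both to the differences $u$ under $\mu$ and to the differences $v$ under $\nu$.

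**Tournament estimator.** Let $\Psi_k(s)=s|s|^{k-2}(1+\tanh(s/2))$, so that $|\Psi_k'(s)|\le2k|s|^{k-2}$. Then
$$\hat T(z,z_0)=\sum_{k\in\{2,m\}}\delta_k^{-1}\big(\langle w\Psi_k(u),\hat\mu\rangle+\langle w_*\Psi_k(v),\hat\nu\rangle\big).$$
Denote its expectation by $T(z)$. The function $s|s|^{m-2}$ is odd and increasing, so (2) implies $u|u|^{m-2}+v|v|^{m-2}\ge0$, $\gamma$-almost everywhere. Moreover $\tanh(|s|/2)\ge\frac25\min(|s|,1)$. Using (2) again for the term $k=2$, we obtain
$$T(z)\ge\frac{\mathcal L_{\rm map}(z)}{2K\delta_2}+\frac25\sum_{k\in\{2,m\}}\frac{\mathcal E_k(z)}{\delta_k}\ge0.\tag{6}$$
By (6) and Lemma 4 with $\eta=1/5$, the variable $Z=\sup_{z\in C}[\frac12T(z)-\hat T(z,z_0)]$ satisfies $\mathbb EZ\lesssim1$. Since $\hat T$ is antisymmetric and $T\ge0$,
$$\hat T(\hat z,z_0)\le1+\sup_{z\in C}\hat T(z_0,z)=1+\sup_{z\in C}\big(-\hat T(z,z_0)\big)\le1+Z .$$
Thus $T(\hat z)\le2+4Z$. By (6), $\mathbb E\mathcal L_{\rm map}(\hat z)\lesssim\delta_2$ and $\mathbb E\mathcal E_m(\hat z)\lesssim\delta_m$.

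**Semi-dual estimator.** The Lipschitz function $\Psi(s)=s+\frac13\min(s^2,1)$ lies below $e^s-1$. Hence
$$\hat J(z)-\hat J(z_0)\ge\langle w\Psi(u),\hat\mu\rangle+\langle w_*\Psi(v),\hat\nu\rangle .$$
By (2), the right side has expectation at least $\frac1{2K}\mathcal L_{\rm map}(z)+\frac13\mathcal E_2(z)$. At $\hat z_{\rm sd}$ the left side is at most $1/n$. Lemma 4 with $k=2$ and $\eta=1/6$ therefore gives $\mathbb E[\mathcal L_{\rm map}+\mathcal E_2](\hat z_{\rm sd})\lesssim\delta_2$. Note that $\mathcal E_m\le\mathcal E_2$.

**Removing the weights.** For $g=\min(|u|,1)$, Hölder's inequality gives
$$\langle g^2,\mu\rangle\le\langle wg^m,\mu\rangle^{2/m}\langle w^{-b},\mu\rangle^{1-2/m}.$$
On $B_{4\log n}$ we have $u^2\lesssim g^2$, and (4) with $w=1$ handles the complement. The same holds for $v$. So $\mathcal L_{\rm pot}\lesssim\mathcal E_m^{2/m}+1/n$ on $C$. We conclude by Jensen's inequality, noting that $\delta_2=O(\delta_m^{2/m})$. ∎

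**Corollary 1.** *Under Assumptions 1–4, use $p=2+\sigma^{-2}$ and $m=2+2\sigma^2$ in Definition 2. Then*
$$\mathbb E\mathcal L_{\rm map}(\hat z)+\mathbb E\mathcal L_{\rm map}(\hat z_{\rm sd})\lesssim n^{-\min\{\beta,\frac{1+\sigma^2}{1+2\sigma^2}\}},$$
$$\mathbb E\mathcal L_{H^1}(\hat z)\lesssim n^{-\min\{\beta,\frac1{1+2\sigma^2}\}},\qquad\mathbb E\mathcal L_{H^1}(\hat z_{\rm sd})\lesssim n^{-\min\{\frac\beta{1+\sigma^2},\frac1{1+2\sigma^2}\}}.$$
*For $\sigma=\infty$, use $p=m=2$. The three exponents are then $\min\{\beta,1/2\}$, $0$ and $0$.*

*Proof.* We have $z_0\ge-K$ and $z_0^*\ge-z_0(0)\ge-K$, so $1/w$ and $1/w_*$ are at most $e^{K+q}$. Assumption 1 thus bounds their moments of order $b=\sigma^{-2}$. Lemma 1 then bounds the moments of $w$ and $w_*$ of order $2+b$, and Proposition 1 applies. For $\sigma=\infty$, use Lemma 1 with $b=0$, and note that $\mathcal L_{\rm pot}$ is bounded on $C$. ∎

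### 3.2 Lower bounds

Let $\mathcal P(C)$ be the set of pairs satisfying Assumptions 1 and 2. In this subsection $C$ depends on $n$, but $K$ does not. The minimax bounds allow the estimator to know $\nu$ and to output any function or vector field.

We use Assouad's lemma in the following form (see Tsybakov, 2009, Chapter 2). Consider laws $\mu_\omega$ and targets $g_\omega$ indexed by $\omega\in\{0,1\}^N$, a measure $\Lambda$, and disjoint sets $D_1,\dots,D_N$. Suppose that whenever $\omega$ and $\omega'$ differ only in coordinate $i$,
$$\mathsf H^2(\mu_\omega,\mu_{\omega'})\le A/n\le1,\qquad\int_{D_i}\|g_\omega-g_{\omega'}\|^2d\Lambda\ge s .$$
Then every estimator satisfies
$$\max_\omega\mathbb E_\omega\|\hat g-g_\omega\|^2_{L^2(\Lambda)}\ge c(A)Ns.\tag{7}$$
To pass from $\Pi_f$ to $\mu_f$ we use $\mathsf H(a/|a|,a'/|a'|)\le2\mathsf H(a,a')/\sqrt{|a|}$.

Two building blocks are shared by the examples.

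**A bump.** Fix a smooth $V$ with compact support in the open unit ball. We require $0\le V\le1$, $\|\nabla^2V\|\le1/2$, and $V=v_0>0$ on $B_{1/2}$.

**A step.** Let $0<\varsigma<\sigma<\infty$, and choose $\lambda\in(0,1/2]$ with $(1-\lambda)\sigma>\varsigma$. For small $\pi>0$, define $h$ and $R$ by
$$h=(1-\lambda)^2R^2/2=\varsigma^2\log(1/\pi).$$
For $\pi$ small enough, the choice of $\lambda$ gives
$$\pi\,e^{(R+3)^2/2\sigma^2}\le1.\tag{8}$$
Let $g$ be the $C^1$ function on $\mathbb R$ that vanishes on $(-\infty,1]$ and satisfies
$$g''=\begin{cases}1-\lambda&\text{on }(1,\,1+(1-\lambda)R),\\-(1-\lambda)^2/\lambda&\text{on }(1+(1-\lambda)R,\,1+R),\\0&\text{on }(1+R,\infty).\end{cases}$$
Then $g=h$ on $[1+R,\infty)$. The function $f_R(y)=q(y)-g(y\cdot e_1)$ is $\lambda$-regular. It equals $q$ on $B_1$, and it equals $q-h$ on the unit ball $B^R$ centered at $(R+2)e_1$. Let $V^R$ be the translate of $V$ to $B^R$.

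All potentials in this subsection are $\lambda$-regular, with bounded value and gradient at the origin. They therefore satisfy Assumption 3 with a fixed $K$.

**Proposition 2 (The tail term).** *Let $0<\varsigma<\sigma<\infty$ and $\alpha>0$. There are $K,c>0$ such that, for all large $n$, some two-element class $C$ satisfies Assumptions 3–4 and every estimator has*
$$\sup_{\mathcal P(C)}\mathbb E\mathcal L_{\rm map}\ge c\,n^{-\frac{1+\varsigma^2}{1+2\varsigma^2}},\qquad\sup_{\mathcal P(C)}\mathbb E\mathcal L_{\rm pot}\ge c\,n^{-\frac1{1+2\varsigma^2}}.$$

*Proof.* Take $\pi=n^{-1/(1+2\varsigma^2)}$ and $\nu=(1-\pi)\mathrm{Unif}(B_1)+\pi\,\mathrm{Unif}(B^R)$. Let $f_0=f_R$, $f_1=f_R+V^R$, and $C=\{(f_i+c_{f_i})^*:i=0,1\}$.

Both measures $\Pi_{f_i}$ coincide with $\nu$ on $B_1$. The map $\nabla f_i$ preserves $B^R$, where $f_i-q=-h+O(1)$ and $\nabla f_i-\mathrm{id}=O(1)$. So the rest of $\Pi_{f_i}$ lies in $B^R$, with mass $\asymp\pi e^{-2h}=1/n$. Consequently $c_{f_i}=O(\pi)$ and $\mathsf H^2(\mu_{f_0},\mu_{f_1})=O(1/n)$. Assumption 1 follows from (8), and Assumption 2 from Lemma 2.

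On $B^R$, both measures $\tilde\nu$ dominate $c\,\pi e^{-h}\mathrm{Unif}(B^R)$, and the two maps differ by $\nabla V^R$. Their squared separation is thus at least $c\,\pi^{1+\varsigma^2}$. The two conjugate potentials differ by $V^R$ plus a constant. Since $V$ is not constant, their squared distance in $L^2(\nu)$ is at least $c\,\pi$. Apply (7) with $N=1$. ∎

The next two proofs use small bumps, as in Hütter and Rigollet (2021). Assume $\alpha\le d/2$ and set
$$N=\begin{cases}\lceil n^{\alpha/(2+\alpha)}\rceil&\text{if }\alpha<2,\\n&\text{if }\alpha\ge2,\end{cases}\qquad\ell^2=c_1N^{-1/\alpha},$$
where $c_1$ is a small constant. Then
$$\ell^2\le c_1\sqrt{N/n},\qquad\ell^2\sqrt{N/n}\asymp n^{-\beta}.\tag{9}$$
Since $2\alpha\le d$, the ball $B_1$ contains $N$ disjoint balls of radius $\ell$. Call their centers $y_i$, and put $V_i=\ell^2V((\cdot-y_i)/\ell)$.

**Proposition 3 (The entropy term).** *Let $0<\alpha\le d/2$ and $\sigma>0$. There are $K,c>0$ such that, for all large $n$, some class $C$ satisfies Assumptions 3–4 and every estimator has $\sup_{\mathcal P(C)}\mathbb E\mathcal L_{\rm map}\ge c\,n^{-\beta}$.*

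*Proof.* The diffeomorphism $S=\mathrm{id}+\nabla V$ preserves $B_1$. We build a measure that is almost invariant under $S$. Let $D\subset B_1$ be a ball on which $\|\nabla V\|$ is bounded away from zero. Let $M=\lceil\sqrt{n/N}\rceil$ and
$$\nu_M=\sum_{j\in\mathbb Z}a_j^2\,(S^j)_\#\mathrm{Unif}(D),\qquad a_j\propto(M-|j|)_+,\qquad\sum_ja_j^2=1 .$$
The map $S$ shifts the mixing weights, so
$$\mathsf H^2(S_\#\nu_M,\nu_M)\le\sum_j(a_j-a_{j-1})^2=O(M^{-2}).$$
The term $j=0$ gives $\langle\|\nabla V\|^2,\nu_M\rangle\ge c\,a_0^2\asymp1/M$.

Let $\nu$ be the average of the images of $\nu_M$ under the $N$ maps $y\mapsto y_i+\ell y$. Set $f_\omega=q+\sum_i\omega_iV_i$ and $C=\{(f_\omega+c_{f_\omega})^*:\omega\in\{0,1\}^N\}$. The exponential weight in $\Pi_{f_\omega}$ is $1+O(\ell^2)$, so $c_{f_\omega}=O(\ell^2)$. The class has $2^N$ elements and sup-norm diameter $O(N^{-1/\alpha})$, which gives Assumption 4. All the measures are supported in $B_1$.

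On the $i$-th ball, $\nabla f_\omega$ is the identity if $\omega_i=0$, and a rescaled copy of $S$ if $\omega_i=1$. For neighboring $\omega,\omega'$, (9) thus yields
$$\mathsf H^2(\mu_{f_\omega},\mu_{f_{\omega'}})=O\Big(\frac{M^{-2}+\ell^4}N\Big)=O(1/n).$$
Finally $\tilde\nu\ge c\,\nu$ and $\langle\|\nabla V_i\|^2,\nu\rangle\ge c\,\ell^2/(MN)$. By (7) and (9), the risk is at least $c\,\ell^2/M\asymp n^{-\beta}$. ∎

The semi-dual estimator has an additional weakness. To fit noise near the origin, it accepts a large error in a region that has little transported mass but much larger $\nu$-mass.

**Proposition 4 (The semi-dual estimator).** *Let $0<\alpha\le d/2$ and $0<\varsigma<\sigma<\infty$. There are $K,c>0$ such that, for all large $n$, some convex class $C$ and some pair $(\mu,\nu)$ satisfy Assumptions 1–4 and*
$$\mathbb E\mathcal L_{\rm pot}(\hat z_{\rm sd})\ge c\,\big(n^{-\beta}/\log n\big)^{\frac1{1+\varsigma^2}}.$$

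*Proof.* **The model.** Define $\pi$ by $\pi^{1+\varsigma^2}=n^{-\beta}/\log n$. Let $P_0$ be the ball of radius $1/2$ concentric with $B^R$. For $1\le i\le N$, let $P_i$ be the ball of radius $\ell/2$ centered at $y_i$. Let $\nu$ spread mass $\pi$ uniformly on $P_0$ and mass $(1-\pi)/N$ uniformly on each other $P_i$.

Take $f=f_R$, $\mu=\mu_f$ and $z_0=(f+c_f)^*$. Then $c_f=O(\pi)$, and Assumption 1 follows from (8). The function $z_0-q$ is constant on $B_1$ and on $B^R$. Set
$$C=\Big\{z_0-tV^R-\sum_{i=1}^N\omega_iV_i:\ 0\le\omega_i\le t\le1\Big\}.$$
Discretizing the parameters bounds the sup-norm entropy by a multiple of
$$\log(2/\epsilon)+N\log(1+\ell^2/\epsilon)\mathbf 1_{\epsilon<2\ell^2}=O(\epsilon^{-\alpha}).$$

**The empirical objective.** Let $\tau=v_0\ell^2$, $s_0=tv_0$ and $s_i=\omega_i\tau$ for $i\ge1$. On $P_i$, every $z\in C$ has $\nabla z=\mathrm{id}$, so that $u=-s_i$ and $v=s_i$ there. Hence
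$$\hat J(z)-\hat J(z_0)=\sum_{i=0}^N\big[A_i(e^{-s_i}-1)+A_i^*(e^{s_i}-1)\big],$$
where $A_i=\langle w\mathbf 1_{P_i},\hat\mu\rangle$ and $A_i^*=\langle w_*\mathbf 1_{P_i},\hat\nu\rangle$ have the same mean. Put $Z=\sum_{i\ge1}(A_i-A_i^*)_+$. By convexity of the exponential, every $z\in C$ satisfies
$$\hat J(z)-\hat J(z_0)\ge-t(\tau Z+A_0).\tag{10}$$
Now choose $t=1$ and $\omega_i=\mathbf 1_{A_i>A_i^*}$. Since $\sum_{i\ge1}(A_i+A_i^*)\le3$, this gives
$$\inf_C\hat J-\hat J(z_0)\le-\tau Z+3\tau^2+2A_0^*.\tag{11}$$

**The size of the noise.** For $i\ge1$, the variable $\xi=n(A_i-A_i^*)$ is a sum of $n$ independent, centered, bounded variables of variance $\asymp1/N$. As $N\le n$, we have $\mathbb E\xi^2\asymp n/N$ and $\mathbb E\xi^4=O((n/N)^2)$. Therefore
$$2\,\mathbb E\xi_+=\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2}\ge c\sqrt{n/N}.$$
It follows that $\mathbb EZ\ge c\sqrt{N/n}$, while Cauchy–Schwarz gives $\mathbb EZ^2=O(N/n)$. By the Paley–Zygmund inequality, $Z\ge c_2\sqrt{N/n}$ with probability at least $c_2$, for an absolute constant $c_2>0$.

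Take $c_1\le c_2/12$. On this event, (9) gives $3\tau^2\le\tau Z/4$ and $\tau Z\ge c\,n^{-\beta}$. On the other hand, $\mathbb EA_0=\mathbb EA_0^*\asymp\pi e^{-h}=n^{-\beta}/\log n$. For large $n$, Markov's inequality leaves an event of probability at least $c_2/2$ on which we also have $A_0+2A_0^*+1/n\le\tau Z/4$.

On that event, (10) and (11) force $t\ge1/2$ for $\hat z_{\rm sd}$. Its error on $P_0$ then gives $\mathcal L_{\rm pot}(\hat z_{\rm sd})\ge\pi v_0^2/4$. ∎

**Corollary 2.** *Let $0<\alpha\le d/2$ and $0<\sigma\le\infty$. If any of the three exponents in Corollary 1 is increased, then for some $K$ the resulting bound fails to hold uniformly under Assumptions 1–4. For the first two exponents, it fails for every estimator.*

*Proof.* Combine Propositions 2–4, with $\varsigma$ close enough to $\sigma$. For $\sigma=\infty$, use a large finite $\sigma$, whose tail condition is stronger up to the value of $K$. ∎

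Fixing the entropy function was necessary. Local strong convexity of $\varphi^*$, which is Assumption 5 of Vacher and Vialard, gives no rate by itself. For a general $\varphi$, the weights in Definition 1 are $w=W(z_0-q)$ and $w_*=W(z_0^*-q)$, where $W=(\varphi^*)'$.

**Proposition 5 (Other penalties).** *Let $0<\sigma<\infty$, $\alpha>0$, and let $a_n>0$ tend to zero. There are a constant $K$ and an entropy function $\varphi$, with $\varphi^*$ smooth and strongly convex on every compact set, for which the following holds. For all large $n$, some two-element class satisfies Assumptions 3–4 and has minimax risk at least $a_n$, both for $\mathcal L_{\rm map}$ and for $\mathcal L_{\rm pot}$.*

*Proof.* Use $\nu,f_0,f_1$ from Proposition 2 with $\varsigma=\sigma/4$. This time let $\pi=\pi_n\to0$ so slowly that $\pi_n^{1+\varsigma^2}/a_n\to\infty$. Since $h=h_n\to\infty$, there is a smooth $W$ with $W'>0$, $W(t)=e^t$ for $t\le1$, and $W(h_n-3)\ge n$ for large $n$. Define $\varphi$ by $\varphi^*(t)=\int_0^tW$.

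For $|s|\le1$, the potential $(f_i+s)^*$ is optimal for the source
$$(\nabla f_i)_\#\Big(\frac{W(f_i+s-q)}{W\big(q-f_i-s-q(\nabla f_i-\mathrm{id})\big)}\,\nu\Big).$$
This measure equals $(1-\pi)e^{2s}\mathrm{Unif}(B_1)$ plus a part of mass at most $\pi/n$ in $B^R$. By continuity, it is a probability for some $s=s_i\in[-1,1]$. The two sources obtained are at total variation distance at most $1/n$, and they satisfy Assumption 1 by (8). The separations are those of Proposition 2, so (7) bounds both risks below by $c\,\pi_n^{1+\varsigma^2}$. ∎

### 3.3 Gaussian case

The previous examples have disconnected supports and classes that vary with $n$. Neither feature is responsible for the loss of rate. Let $0<\sigma_0<\sigma_1$, $\nu=\mathcal N(0,\sigma_1^2I)$, and
$$\kappa=\Big(\frac{1+\sigma_1^{-2}}{1+\sigma_0^{-2}}\Big)^{1/2}<1,\qquad G_\nu=\sigma_1^{-2},\qquad G_\gamma=G_\nu+1-\kappa,\qquad G_\mu=G_\nu+1-\kappa^2 .$$
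For $f=\kappa q$, the weight in Lemma 2 is $e^{(\kappa^2-1)q}$. Since $G_\mu=\kappa^2\sigma_0^{-2}$, we get $\mu_{\kappa q}=\mathcal N(0,\sigma_0^2I)$. General Gaussian formulas are given by Janati et al. (2020) with entropic regularization, and by Yang and Zhang (2026) without it. Direct computation shows that
$$\frac12<\frac{G_\gamma}{G_\mu}<1,\qquad\frac{G_\nu}{G_\mu}=\frac{1+\sigma_0^2}{1+\sigma_1^2}.$$

Put $f_0=\kappa q+c_{\kappa q}$. For an integer $k\ge2$, let $\mathcal F_k$ be the set of $f$ such that $f-f_0$ and its derivatives up to order $k$ are bounded by $\kappa/2$ on $\mathbb R^d$. Let $\mathcal P_k$ be the set of pairs $(\mu,\nu)$, with this fixed $\nu$, that have an optimal potential in $C=\{f^*:f\in\mathcal F_k\}$.

**Proposition 6.** *If $\frac{2k}{2k+d}\ge G_\gamma/G_\mu$, the minimax risks over $\mathcal P_k$ are*
$$n^{-G_\gamma/G_\mu+o(1)}\quad\text{for }\mathcal L_{\rm map},\qquad n^{-\frac{1+\sigma_0^2}{1+\sigma_1^2}+o(1)}\quad\text{for }\mathcal L_{H^1}.$$
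*The lower bounds hold for every $k\ge2$. They use only $\mathcal N(0,\sigma_0^2I)$ and one other source, whose log-likelihood ratio to it tends to zero uniformly, as does each of its derivatives.*

*Proof.* **Upper bounds.** By Theorem 2.7.1 of van der Vaart and Wellner (1996), the entropy of $\mathcal F_k$ in $L^\infty(B_r)$ is $O((1+r)^d\epsilon^{-d/k})$. With (3), this shows that $C$ satisfies Assumptions 3–4 with $\alpha=d/k$. The condition on $k$ gives $\beta=\frac{2k}{2k+d}$. For $z_0^*=f\in\mathcal F_k$, (1) yields
$$\log w_*(y)=-(1-\kappa)q(y)+O(1),\qquad\log w(\nabla f(y))=\kappa(1-\kappa)q(y)+O(1+\|y\|).$$
So $w_*$ and $1/w$ are bounded, and $\mu$ has a bounded exponential moment.

The integral $\langle w^p,\mu\rangle=\langle(w\circ\nabla f)^{p-1}w_*,\nu\rangle$ is bounded when $(p-1)\kappa(1-\kappa)<G_\gamma$. Since $\kappa(1-\kappa)=G_\mu-G_\gamma$, this condition reads $\theta<G_\gamma/G_\mu$. The integral $\langle w_*^{-b},\nu\rangle$ is bounded when $b(1-\kappa)<G_\nu$, which for $m=2+2/b$ reads $2/m<G_\nu/G_\gamma$. Apply Proposition 1 with $\theta$ and $2/m$ arbitrarily close to these thresholds.

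**Lower bounds.** Define $R$ by $G_\mu R^2/2=\log n+(\log n)^{2/3}$. Let $B$ be the unit ball centered at $Re_1$, and let $f_1=f_0+e^{-R}V(\cdot-Re_1)$. The measures $\Pi_{f_0}$ and $\Pi_{f_1}$ differ only through the contribution of $B$. In each of them this contribution has mass
$$\exp\big(-G_\mu R^2/2+O(R)\big)\le1/n .$$
Hence $c_{f_1}=O(1/n)$ and $\mathsf H^2(\mu_{f_0},\mu_{f_1})=O(1/n)$. For large $n$, we also have $f_1+c_{f_1}\in\mathcal F_k$.

On $B$, the density of $\nu$ is $\exp(-G_\nu R^2/2+O(R))$, and that of either $\tilde\nu$ is $\exp(-G_\gamma R^2/2+O(R))$. Since $e^{O(R)}=n^{o(1)}$, the squared separations of the potentials and of the maps are at least $n^{-G_\nu/G_\mu-o(1)}$ and $n^{-G_\gamma/G_\mu-o(1)}$. Apply (7) with $N=1$.

Finally, up to a constant, the log-density of $\Pi_{f_i}$ at $\nabla f_i(y)$ is
$$-G_\nu q(y)+2(f_i-q)(y)+q(\nabla f_i(y)-y)-\log\det\nabla^2f_i(y).$$
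Passing from $f_0$ to $f_1$ changes this expression, and the inverse of $\nabla f_i$, by $O(Re^{-R})$ in each $C^j$ norm. These changes occur only on $B$ and $\kappa B$ respectively, where the derivatives of the unperturbed expression are $O(R)$. This proves the last assertion. ∎

We close with a comparison to balanced OT. Around a Gaussian source, the exponent of Divol et al. (2022) does not depend on the variances and tends to $1$ as the smoothness grows. In the unbalanced problem with $\sigma_0^2=1$ and $\sigma_1^2=4$, no finite amount of smoothness improves on $n^{-0.736}$ for the map, or on $n^{-2/5}$ in $H^1$. The measures responsible are smooth and strongly log-concave. With a penalty of weight $\rho$, the exponents of Corollary 1 depend on the tails only through $\sigma^2/\rho$, so they deteriorate as the marginal constraints are relaxed.

Two questions are left open. Corollary 2 lets $K$ grow as its lower bounds approach the stated exponents, so it does not identify the exponent for each fixed strong convexity constant. Also, the tournament estimator uses $\alpha$ and $\sigma$, and we give no efficient algorithm to compute it.
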